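# Approximate Online State Estimation in Discrete-Event Systems with Communication Delays and Losses: The Trade-off between Delay Slack and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In networked discrete-event systems (DESs), the exact online state estimator of Hou, Ji, Wang, Weng, and Li has a cost exponential in the delay bounds. In this paper, we ask how much can be saved by giving up exactness. We use their model, with first-in-first-out channels, bounded losses, and a total delay of at most $N$ plant events. An estimator has *slack* $d$, where $1\le d\le N$, if it reports every possible state, and only states that would be possible with $d$ more events of delay. Let $\lambda_d>1$ solve $\lambda^{d+1}=\lambda^d+1$. We construct plants with six events and polynomially many states on which every estimator with slack $d$ needs $\lambda_d^N/(3N^4)$ bits of memory. When control commands cannot be lost, we attain $\lambda_d^N$ up to a polynomial factor. In that case, the optimal base for one event of slack is the golden ratio. With losses in both channels, we attain $\lambda_d^{O(N)}$ up to a polynomial factor. Thus, polynomial worst-case cost is possible exactly when $d=\Omega(N)$. As an application, we obtain corresponding bounds for making a given supervisor safe.

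## I. Introduction

A supervisor of a partially observed DES bases its decisions on a state estimate, that is, on the set of plant states consistent with what it has observed and commanded [7], [8]. When the loop is closed over a network, this set also depends on the messages that may still be in transit.

Lin [2] introduced a language-based model of delays and losses. Liu et al. [3] used it to estimate states online from the history of control decisions. This model admits strings that no first-in-first-out (FIFO) channel can produce [1], [4]. Hou et al. [1] modeled both channels explicitly and gave an exact online estimator. Their bound on its cost per observation is exponential in the number of events and in the delay bounds, and they recommend it for small values of these parameters.

A delay bound is usually a conservative figure, and a designer may accept an estimate that is correct for a slightly larger one. In this paper, we determine what such a concession is worth. Let $N$ be the sum of the two delay bounds, let $d\in[1,N]$ be the permitted slack, and let $\lambda_d>1$ solve $\lambda^{d+1}=\lambda^d+1$. In the model of [1], and up to polynomial factors, we prove the following.

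1. Every estimator needs $\lambda_d^N$ bits in the worst case, for all loss bounds and every division of $N$ between the channels (Theorem 1).
2. For fixed $d$, the base $\lambda_d$ cannot be lowered in the running time either, unless the Strong Exponential Time Hypothesis fails (Theorem 2).
3. Memory and time $\lambda_d^N$ per observation suffice if commands cannot be lost, and $\lambda_d^{O(N)}$ suffices in general (Theorem 3).

In particular, a slack of any fixed percentage of $N$ makes estimation polynomial in all parameters, with delays and losses in both channels. No slack of order $o(N)$ does so. With control losses, we determine the exponent only up to a constant factor.

For the lower bounds, we let the plant store a word in the timing of its observable events. The word is written with bursts of $d+1$ unobservable events, so slack $d$ cannot blur it. For the upper bounds, we round time stamps and replace losses inside a queue by a counter.

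We know of no earlier published bounds of this kind. The sizes of particular channel automata are analyzed in [5], which does not restrict other representations. The hardness results of [6] concern games with a constant delay.

Several of our tools have precedents. Comparison with a handicapped optimum goes back to [9], and the grouping of time stamps is used in sliding-window algorithms [10]. Information carried by the timing of a queue is studied in [12]. A conserved quantity is used to detect one-sided channel errors in [13]. Our loss counter is a leaky bucket [14], and $\log_2\lambda_d$ is Shannon's capacity for two symbols of durations $1$ and $d+1$ [11].

Section II defines the problem. Sections III and IV prove the lower and upper bounds. Section V compares them with [1] and [3], Section VI applies them to supervisors, and Section VII concludes. Three auxiliary propositions are proved in the Appendix.

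## II. Preliminaries

### A. The networked model

We restate the model of [1]. The plant is a deterministic automaton $G=(Q,\Sigma,\delta,q_0)$ with observable events $\Sigma_o$ and uncontrollable events $\Sigma_{uc}$. A *command* is a set $\pi$ with $\Sigma_{uc}\subseteq\pi\subseteq\Sigma$. A *history* is a sequence
$$h=\pi_0\,\sigma_1\pi_1\cdots\sigma_n\pi_n$$
of commands and observable events.

The observation channel and the control channel are initially empty queues. They have delay bounds $N_o,N_c$ and loss bounds $L_o,L_c$, the latter written $N_{l,o},N_{l,c}$ in [1]. We put $N=N_o+N_c$. *Time* is the number of plant events so far. A message that enters a channel with delay bound $M$ at time $t$ has *deadline* $t+M$.

A *run* starts at $q_0$ with $\pi_0$ in force. It is a finite sequence of moves of three kinds.

1. *Plant event.* The $i$th plant event must be defined at the current state and belong to the command in force, and $i$ must not exceed the deadline of any queued message. If the event is observable, it enters the observation channel at time $i$.
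2. *Departure.* The head of a queue leaves it. For the observation channel this is a *delivery*, and the $j$th delivery puts $\pi_j$ into the control channel. For the control channel this is an *execution*, and the departing command comes into force.
3. *Loss.* Any queued message is deleted. In a channel with loss bound $L$, this requires that fewer than $L$ of its messages have been lost since its last departure, or since the start if there has been none.

The exact estimate $\mathcal E(h)$ is the set of final plant states of the runs whose deliveries are exactly $\sigma_1,\dots,\sigma_n$. It is the networked state estimate of [1]. We call $h$ *feasible* if $\mathcal E(h)\ne\emptyset$. Enlarging a command or a bound never makes the estimate smaller.

### B. Estimators with slack

Let $\mathcal E^{+d}(h)$ be the union of the exact estimates for the delay bounds $(N_o+d_o,N_c+d_c)$, over all $d_o,d_c\ge0$ with $d_o+d_c\le d$. The loss bounds are unchanged.

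**Definition 1.** An *online estimator* is a deterministic machine that reads a history once, from left to right, and outputs a set $\hat{\mathcal E}(h)$ after each command. It has *slack* $d$ if
$$\mathcal E(h)\subseteq\hat{\mathcal E}(h)\subseteq\mathcal E^{+d}(h)\tag{1}$$
for every feasible $h$. Its *memory*, in bits, is the binary logarithm of the number of states that it can have between steps.

Throughout, $1\le d\le N$ and $\Delta=d+1$. We write poly for a polynomial in $|Q|,|\Sigma|,N,L_o,L_c$ whose degree and coefficients are absolute constants.

Both bounds come from counting words over two letters, $\mathsf o$ of *weight* $1$ and $\mathsf b$ of weight $\Delta$. For such a word $v$, let $v_i$ be the number of letters $\mathsf b$ before the $i$th $\mathsf o$, and call $\sum_i v_i$ the *area* of $v$. Let $V(k,m,A)$ be the set of words with $k$ letters $\mathsf o$, $m$ letters $\mathsf b$, and area $A$. For two words in this set,
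$$v'_i\le v_i\ \text{ for all } i\quad\Longrightarrow\quad v'=v.\tag{2}$$

**Proposition 1.** Let $\lambda=\lambda_d$ be the root greater than $1$ of $\lambda^{d+1}=\lambda^d+1$.

(i) The number of words of weight $M\ge 0$ lies between $\lambda^{M-d}$ and $\lambda^M$.

(ii) $d/(2\ln(d+1))\le\lambda^d\le d+1$. In particular, $\ln\lambda_d\sim(\ln d)/d$ as $d\to\infty$.

(iii) There are $k\ge1$, $m$, and $A$ with $k+m\Delta=N$ and $|V(k,m,A)|\ge\lambda^N/(3N^4)$.

## III. Lower Bounds on Networked State Estimation

### A. Storing a word in the channels

Fix a nonempty set $V=V(k,m,A)$ with $k\ge1$ and $k+m\Delta=N$. We use six events:

- $\tau$, which is unobservable and uncontrollable;
- $\#$, which is observable and uncontrollable;
- $\alpha_{p,x}$ for $p,x\in\{0,1\}$, which are observable and controllable. We call $p$ the *parity* and $x$ the *data bit*.

A *round with pattern* $v\in V$ is obtained from $v$ by replacing each $\mathsf b$ with $\tau^\Delta$ and each $\mathsf o$ with an observable event. It has length $N$, and its $i$th observable event is at position $i+\Delta v_i$.

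A *reader* $R$ is a complete deterministic finite acceptor over $\{0,\dots,m\}\times\{0,1\}$. A round whose observable events are $\alpha$-events feeds it the $k$ pairs consisting of $v_i$ and the data bit of the $i$th of these events.

The plant $G_R$ has two states, $q_{\rm yes}$ and $q_{\rm no}$, at which no event is defined. They are reached exactly by the strings
$$s_0s_1\cdots s_\rho\,\#,\qquad \rho\ge1,$$
with the following properties:

- each $s_r$ is a round with some pattern $v^r\in V$;
- the observable events of $s_0$ are all $\#$, and those of the other rounds are $\alpha$-events;
- the $a$th $\alpha$-event of the string has parity $a\bmod 2$.

The string ends in $q_{\rm yes}$ if and only if $R$ accepts what $s_1,\dots,s_{\rho-1}$ feed it. The last round is not read. All other strings of $G_R$ contain at most $k$ events $\#$.

To realize $G_R$, we store the numbers of unobservable and observable events in the current round, the area accumulated in it, the state of $R$, and a bounded number of flags. One flag records whether $R$ was accepting when the latest round began. Thus, $G_R$ is deterministic and has $O(N^4|R|)$ states.

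The plant does not store its pattern, and it may choose a new one in each round. We now give commands under which the channels prevent this. For bits $x_1,\dots,x_{\rho-1}$, put $x_\rho=0$ and define a history $h(x)$ as follows. Its observations are $\#^k$, then $\rho$ groups of $k$ $\alpha$-events, then $\#$. The parities are as above, and the $r$th group has data bit $x_r$. Its commands are
$$\pi_j=\begin{cases}\Sigma_{uc}\cup\{\alpha_{p,0},\alpha_{p,1}\},\quad p=(j+1)\bmod 2,& j<\rho k,\\ \Sigma_{uc},& j\ge\rho k.\end{cases}\tag{3}$$
We say that $R$ *accepts* $(v,x)$ if it accepts what is fed by $\rho-1$ rounds with the same pattern $v$ and data bits $x_1,\dots,x_{\rho-1}$.

**Proposition 2.** Consider any loss bounds, and any delay bounds whose sum lies in $[N,N+d]$. Then $h(x)$ is feasible for $G_R$. Its exact estimate contains $q_{\rm yes}$ if and only if $R$ accepts $(v,x)$ for some $v\in V$.

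*Proof.* Let $t_a$ be the time of the $a$th observable event.

Take $v\in V$, and let the plant generate the observations of $h(x)$ with pattern $v$ in every round. Then $t_{a+k}=t_a+N$ for $a\le\rho k$. By monotonicity, we may assume that the delay bounds sum to $N$. Lose nothing, let every message depart at its deadline, and empty both channels after the last event. Command $\pi_a$ is executed just after event number $t_a+N$. Hence, the $a$th $\alpha$-event, which is event number $t_{a+k}$, occurs under $\pi_{a-1}$, and (3) enables it. This proves feasibility and the "if" part.

Conversely, take any run for $h(x)$. It delivers $k+1$ events $\#$, so the plant ends in $q_{\rm yes}$ or $q_{\rm no}$. It also contains at least $\rho k$ $\alpha$-events.

Consecutive $\alpha$-events have different parities, so they occur under different commands. Commands come into force in increasing order of index, and only $\pi_0,\dots,\pi_{\rho k-1}$ enable an $\alpha$-event. Therefore, there are exactly $\rho k$ such events, and the $a$th occurs under $\pi_{a-1}$. In particular, no observation is lost, and none of $\pi_1,\dots,\pi_{\rho k-1}$ is lost.

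Let $1\le a<\rho k$. Command $\pi_a$ is executed only after event number $t_{a+k}$. The two deadlines therefore give
$$t_{a+k}\le t_a+N+d.$$
For $a=(r-1)k+i$ with $1\le r\le\rho-1$ and $1\le i\le k$, this reads
$$\Delta\,(v^r_i-v^{r-1}_i)\le d<\Delta.$$
Thus, $v^r_i\le v^{r-1}_i$ for all $i$. By (2), $v^0=\dots=v^{\rho-1}$. If the run ends in $q_{\rm yes}$, then $R$ accepts $(v^0,x)$. ∎

**Example 1.** Let $d=1$, $N=6$, and $V=V(2,2,2)=\{\mathsf{obbo},\mathsf{boob}\}$. The observable events of a round are at positions $(1,6)$ or $(3,4)$. A change of pattern in either direction moves one of them two positions later. This needs a delay of $8$, whereas $N+d=7$.

### B. Memory

**Theorem 1.** For all $1\le d\le N$, there is a plant with six events and $O(N^7)$ states with the following property. For all $N_o+N_c=N$ and all loss bounds, every online estimator with slack $d$ needs at least
$$\lambda_d^N/(3N^4)$$
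bits of memory.

*Proof.* Take $V$ from Proposition 1(iii). Group the rounds after $s_0$ into *frames* of $k(m+1)$ rounds, indexed by the pairs $(i,a)$ with $1\le i\le k$ and $0\le a\le m$.

In round $(i,a)$, the reader compares the data bit with the truth value of $v_i=a$. A frame *matches* if all its comparisons agree. The reader accepts if at least two frames have matched. It needs $O(N^3)$ states, so the plant has $O(N^7)$.

The *code* of $y\in V$ has bit $(i,a)$ equal to $1$ exactly when $y_i=a$. Under a constant pattern $v$, a frame carrying this code matches if and only if $v=y$. A frame of zeros never matches.

For $U\subseteq V$ and $y\in V$, let $h_{U,y}$ be the history whose data consist of the codes of the elements of $U$, each once, then $|V|-|U|$ frames of zeros, then the code of $y$. By Proposition 2, this history is feasible, and
$$q_{\rm yes}\in\mathcal E(h_{U,y})\iff y\in U\iff q_{\rm yes}\in\mathcal E^{+d}(h_{U,y}).$$
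By (1), the estimator reports $q_{\rm yes}$ exactly when $y\in U$.

The part of $h_{U,y}$ after the first $|V|$ frames does not depend on $U$. If two different sets led to the same estimator state at that point, any $y$ in their symmetric difference would cause an error. Hence, the estimator has at least $2^{|V|}$ states. ∎

### C. Time

The Strong Exponential Time Hypothesis (SETH), which originates in [15], states that for every $\gamma>0$ there is a clause width for which satisfiability on $\nu$ variables cannot be decided in time $O(2^{(1-\gamma)\nu})$.

**Theorem 2.** Assume SETH, and fix $d\ge1$ and $1<\mu<\lambda_d$. No algorithm, given a six-event plant, a bound $N$, and a feasible history with $n$ observations, computes a set satisfying (1) in time $\mu^N(|Q|+N+n)^{O(1)}$. This holds even for $N_o=L_o=L_c=0$.

*Proof.* By Proposition 1(iii), there are constants $B$ and $b$ with $b/B>\log_2\mu$ and a set $V(k_0,m_0,A_0)$ containing at least $2^b$ words of weight $B$. Use $2^b$ of them to encode the strings of $b$ bits.

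Given a formula in conjunctive normal form with $\nu$ variables, put $g=\lceil\nu/b\rceil$ and $N=gB$. Every concatenation of $g$ code words lies in
$$V=V\big(gk_0,\ gm_0,\ gA_0+k_0m_0\,g(g-1)/2\big).$$
In round $r$, the reader decodes the pattern one block at a time and checks that the encoded assignment satisfies clause $r$. It accepts if every block is a code word and every clause has passed. It stores its position, the clause number, one block, and some flags.

Let $\rho-1$ be the number of clauses, and let all data bits be zero. The plant and the history are constructed in polynomial time. By Proposition 2, any set satisfying (1) contains $q_{\rm yes}$ if and only if the formula is satisfiable. Finally, $\mu^N=O(2^{(1-\gamma)\nu})$ for $\gamma=1-(B/b)\log_2\mu>0$. Since $\gamma$ is independent of the clause width, the algorithm would refute SETH. ∎

## IV. Online Networked State Estimation with Slack

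We first remove two things from the channel configurations of [1]: the messages that are going to be lost, and the names of the queued observations.

**Definition 2.** A *bucket run* is like a run, but has no loss moves. Instead, each message is either *kept* or *dropped* on entry, and only kept messages are queued. A channel with loss bound $L$ has a counter $c$, initially $0$. If $\ell$ messages are queued, a drop is allowed when $c<L(\ell+1)$, and it increments $c$. A departure replaces $c$ with $\max(0,c-L)$.

Note that $c\le L(\ell+1)$ at all times.

**Proposition 3.** Let the deadlines in each channel be given by any nondecreasing function of the entry time. Every run becomes a bucket run if its lost messages are dropped on entry. Conversely, for every bucket run, there is a run with the same plant events and departures in the same order.

**Definition 3.** An *abstraction* is a class of bucket runs, possibly with modified deadlines, that is generated by a transition system on a finite set $C$ of configurations. Configurations have encodings of polynomial length, and for some $W\le\mathrm{poly}$:

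1. a configuration determines the plant state and the number of queued observations, which is at most $W$;
2. its moves and their successors can be computed in polynomial time from the configuration and the last $W$ commands issued.

The *estimate of the abstraction* for $h$ is the set of final plant states of its runs whose deliveries are exactly $\sigma_1,\dots,\sigma_n$.

**Proposition 4.** The estimate of an abstraction can be maintained online with memory and time per step at most $|C|\cdot\mathrm{poly}$.

**Theorem 3.** For every plant and all $1\le d\le N$, there is an online estimator satisfying (1) for all histories, whose memory and time per step are at most

(a) $\lambda_d^N\cdot\mathrm{poly}$, if $L_c=0$;

(b) $(9D)^{4N/D}\cdot\mathrm{poly}=\lambda_d^{O(N)}\cdot\mathrm{poly}$ for arbitrary loss bounds, where $D=\lfloor d/2\rfloor+1$.

*Proof of (a).* Call a plant event *silent* if it is not a kept observation. Along a bucket run, write $\mathsf o$ for each kept observation, and write $\mathsf b$ for the silent events numbered $1,\Delta+1,2\Delta+1,\dots$ among the silent events. At time $i$, the weight written is $i+z$ for some $z\in[0,d]$.

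Let $t_j$ be the time of the $j$th kept observation, and let $\hat t_j$ be the weight written at that time. Then $t_j\le\hat t_j\le t_j+d$. Our abstraction gives this observation the deadline $\hat t_j+N_o$ and gives its command the deadline $\hat t_j+N$.

*First inclusion.* Every bucket run for $(N_o,N_c)$ meets these deadlines. Proposition 3 therefore gives the first inclusion in (1).

*Second inclusion.* Take a run of the abstraction. Postpone its $j$th delivery to the earliest of three moments:

- just before the execution of $\pi_j$;
- just before plant event number $\hat t_j+N_o+1$;
- the end of the run.

These moments are nondecreasing in $j$, so the deliveries keep their order. Observations now wait at most $N_o+d$ events. A command that waits during a plant event was issued at time $\hat t_j+N_o$, so it waits at most $N_c$ events.

It remains to check the drops. Put $r=L_o(\ell+1)-c$. A kept observation adds $L_o$ to $r$. A drop requires $r\ge1$ and subtracts $1$. The deliveries between two consecutive plant events replace $r$ with $\min(r,L_o(\ell+1))$, where $\ell$ is the queue length just before the second event. Postponement can only increase these lengths. By induction, it can only increase $r$ at each plant event, so all drops remain allowed.

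We have obtained a bucket run for $(N_o+d,N_c)$, and Proposition 3 gives the second inclusion.

*Configurations.* Consider the oldest kept observation whose command has not been executed. Let $w$ be the suffix of the written word that starts at its letter $\mathsf o$, or the empty word if there is no such observation. A configuration is $(q,w,z,\ell,c)$.

At time $i$, the suffix starting at the $j$th $\mathsf o$ has weight $i+z-\hat t_j+1$. Thus, $i+1\le\hat t_j+M$ holds exactly when this weight is at most $M+z$, and both deadlines can be checked. The last $\ell$ letters $\mathsf o$ of $w$ are the queued observations. The others are the queued commands, and their number identifies the command in force. Hence, Definition 3 is satisfied.

If $w$ starts at the $j$th $\mathsf o$, then $i\le\hat t_j+N$. So $w$ has weight at most $N+d+1$. By Proposition 1, there are at most $(N+d+2)(d+2)\lambda_d^N$ such words. Proposition 4 completes the proof. ∎

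*Proof of (b).* Round each entry time up to a multiple of $D$ before adding the delay bound. Messages of one channel with the same rounded entry time form a *batch*. Our abstraction consists of the bucket runs with these deadlines in which, within each batch of commands, no command is kept after one has been dropped.

*Second inclusion.* Rounding adds at most $D-1$ to each delay bound, and $2(D-1)\le d$. Proposition 3 gives the second inclusion in (1).

*First inclusion.* Any run for $(N_o,N_c)$ meets the rounded deadlines. Consider each lost command that is followed in its batch by a command that is not lost, and let $\pi$ be the first such follower. Cancel the loss. Execute the restored commands in order immediately before $\pi$ is executed, or leave them queued if $\pi$ is never executed.

A restored command has the same deadline as $\pi$ and does not stay queued beyond $\pi$, so it meets that deadline. Removing losses and adding departures preserves the loss bound. The command in force at each plant event is unchanged. In the resulting run, the lost commands form a suffix of each batch. Proposition 3 turns it into a run of the abstraction.

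*Configurations.* Let $K=\lfloor N/D\rfloor+2$. At time $i$, every queued message has rounded entry time at least $i-N$. This time is therefore among the last $K$ multiples of $D$, ending with the rounded value of $i$. For each of them, we store four numbers:

- the observations of that batch that are still queued;
- the commands issued in that batch;
- the commands kept in that batch;
- the commands of that batch that have been executed.

Kept commands form a prefix of their batch. Thus, these numbers locate every queued command relative to the last command issued. We also store $q$, $i\bmod D$, both counters, and the number $e$ of commands issued after the one in force. These data determine all moves.

The recorded commands and observations stem from observable events within a time interval of length at most $KD+D+N\le2KD$. Hence, each of the four families of $K$ numbers has sum at most $P=2KD$. Each family therefore takes at most
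$$\binom{P+K}{K}\le\big(3(2D+1)\big)^K\le(9D)^K$$
values.

When the command in force was executed, at most $P$ later commands had been issued. Since then, at most $P$ have been kept and at most $L_c(P+1)$ have been dropped. So $e$ is polynomially bounded, as are the counters. Thus, Definition 3 is satisfied with $|C|\le(9D)^{4N/D+8}\cdot\mathrm{poly}$, and Proposition 4 applies. Finally, $\ln(9D)/D=O(\ln\lambda_d)$ by Proposition 1(ii). ∎

**Corollary 1.** Fix $0<\varepsilon\le1$, and let $d=\lfloor\varepsilon N\rfloor\ge1$. For arbitrary loss bounds, slack $d$ is attainable with memory and time per step $(9N)^{8/\varepsilon}\cdot\mathrm{poly}$. On plants with $O(N^7)$ states, it can require $N^{1/\varepsilon-4-o(1)}$ bits. If instead $d=o(N)$, no polynomial bound on the memory holds.

*Proof.* For the upper bound, use $\varepsilon N/2\le D\le N$ in Theorem 3(b). By Proposition 1(ii), $\lambda_d^N=N^{1/\varepsilon+o(1)}$ for $d=\lfloor\varepsilon N\rfloor$, and $N\ln\lambda_d/\ln N\to\infty$ for $d=o(N)$. Theorem 1 gives both lower bounds. ∎

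## V. Comparison with the Existing Work

The bound per step given in [1] is
$$O\big(|Q|\,|\Sigma|^{N_o}\,2^{N|\Sigma|}\,(N_o+1)^{N_o}(N_c+1)^N L_oL_c\big).$$
By Theorem 3, one event of slack is enough to remove the exponential dependence on $|\Sigma|$ and the factors that grow like $N^N$. The remaining dependence on $N$ is unavoidable. For $L_c=0$, the optimal base of the memory is as follows.

| Slack $d$ | 1 | 2 | 3 | 4 | 9 |
|---|---|---|---|---|---|
| $\lambda_d$ | 1.618 | 1.466 | 1.380 | 1.325 | 1.197 |

The estimator of [1] works without knowledge of future commands. That restriction is not the source of the cost, because all histories in the proof of Theorem 1 use the same sequence of commands.

The estimator of [3] is also an overapproximation. It allows an event whenever some command from the last $N_c$ steps enables it. A reduced form of the example in [1, Sec. V] shows that it has no finite slack.

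**Example 2.** Let the plant be a single path labeled $\alpha\beta\gamma$. All three events are controllable, and only $\alpha$ is observable. Let $N_c=2$, let the other bounds be zero, and take $\pi_0=\{\alpha,\gamma\}$ and $\pi_1=\{\beta\}$. The rule of [3] admits $\alpha\beta\gamma$. However, $\beta$ requires $\pi_1$ to be in force, after which $\pi_0$ cannot return. Thus, the last state belongs to $\mathcal E^{+d}(\pi_0\alpha\pi_1)$ for no $d$.

## VI. Application

Let $Q_H\subseteq Q$ be the set of safe states. A supervisor maps observed strings to commands. It is *safe* if $\mathcal E(h)\subseteq Q_H$ for every history $h$ that it produces. We consider the task of making a nominal supervisor $S_0$ safe by removing events from its commands. The choice $S_0\equiv\Sigma$ gives the safety problem of [1, Sec. VI].

A *stopping extension* of $h$ appends zero or more observations, each answered with $\Sigma_{uc}$. We call $h$ *$d$-doomed* if $\mathcal E^{+d}(h')\not\subseteq Q_H$ for some stopping extension $h'$. By monotonicity, every supervisor that produces such a history is unsafe for some network with at most $d$ more events of delay.

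**Definition 4.** A *$d$-filter* of $S_0$ is a safe supervisor whose commands are subsets of those of $S_0$, with the following property. Whenever it removes an event from the last command of a feasible history, putting that event back makes the history $d$-doomed.

**Theorem 4.** Let $1\le d\le N$.

(a) If the initial history $\Sigma_{uc}$ is not $d$-doomed, then a $d$-filter of $S_0$ can be run online within the bounds of Theorem 3, in addition to the cost of $S_0$.

(b) There are a plant with seven events and $O(N^7)$ states and a nominal supervisor with $O(N^3\lambda_d^N)$ states with the following property. For all $N_o+N_c=N$ and all loss bounds, $d$-filters exist, and each has at least $2^{\lambda_d^N/(3N^4)}$ states.

*Proof.* (a) Use the estimator of Theorem 3. Call $h$ *flagged* if $\hat{\mathcal E}(h')\not\subseteq Q_H$ for some stopping extension $h'$. A flagged history is $d$-doomed. Appendix C shows that this test has the same cost bound as an estimation step.

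At each step, start from $\Sigma_{uc}$ and try the events proposed by $S_0$ one at a time, as in [8]. Add an event unless the resulting history is flagged.

The initial history is not flagged. If $h$ is not flagged, neither is any stopping extension of $h$. By induction, no produced history is flagged, so the supervisor is safe. A refused event made the history $d$-doomed when it was tried, and this remains true after other events have been added.

(b) In the plant of Theorem 1, add an unobservable controllable event $\omega$ from $q_{\rm yes}$ to a new state, which is the only unsafe one. All histories $h_{U,y}$ have the same number $n=O(N^3|V|)$ of observations, and $|V|\le\lambda_d^N$. Let $S_0$ count observations and issue the commands (3), with $\omega$ added to $\pi_n$.

A history in which no command contains $\omega$ is not $d$-doomed. Hence, $d$-filters exist by (a), and they leave $\pi_0,\dots,\pi_{n-1}$ unchanged along $h_{U,y}$.

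If $y\in U$, the run constructed in Proposition 2 ends in $q_{\rm yes}$ with $\pi_n$ in force. So $\omega$ must be removed.

If $y\notin U$, the proof of Proposition 2 excludes $q_{\rm yes}$ even with $d$ more events of delay. That proof is unaffected by $\omega$, which is defined only at $q_{\rm yes}$. No observation can follow the last $\#$, so the history is not $d$-doomed, and $\omega$ must stay.

The filter therefore decides whether $y\in U$. As in Theorem 1, it has at least $2^{|V|}$ states. ∎

**Remark 1.** With $S_0\equiv\Sigma$ and $d=\lfloor\varepsilon N\rfloor\ge 1$ for fixed $\varepsilon$, part (a) gives a safe supervisor with polynomial cost per observation. Given the events it has already enabled, it disables an event only if enabling it would be unsafe for a network with total delay at most $(1+\varepsilon)N$. Part (b) concerns a particular $S_0$, and we do not claim it for $S_0\equiv\Sigma$.

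## VII. Conclusion

We have studied how far online state estimation in the model of [1] can be improved when the delay bound may be overestimated by $d$ events. Without control losses, the worst-case memory is $\lambda_d^N$ up to polynomial factors. With control losses, it is $\lambda_d^{\Theta(N)}$ up to such factors, and the exact base remains open. In both cases, estimation has polynomial worst-case cost exactly when the slack is at least a constant fraction of the delay.

## Appendix

### A. Proof of Proposition 1

(i) Let $f(M)$ be the number of words of weight $M$. Then $f(M)=1$ for $0\le M\le d$, and $f(M)=f(M-1)+f(M-d-1)$ for $M>d$. The two bounds hold for $M\le d$ and satisfy the same recurrence.

(ii) We have $\lambda^d(\lambda-1)=1$ and $1<\lambda<2$. If $\lambda^d>d+1$, then $\lambda<1+1/(d+1)$. This gives $\lambda^d<(1+1/(d+1))^d\le d+1$, a contradiction. Consequently,
$$\lambda^{-d}=\lambda-1\le2\ln\lambda\le 2\ln(d+1)/d.$$

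(iii) There are $f(N-1)\ge\lambda^{N-1-d}$ words of weight $N$ that begin with $\mathsf o$. Among them, $m$ takes at most $N$ values and determines $k$. The area takes at most $km+1\le N^2$ values. Some set $V(k,m,A)$ therefore has at least $\lambda^{N-1-d}/N^3$ elements. Finally, $\lambda^{d+1}=\lambda^d+1\le d+2\le3N$. ∎

### B. Proof of Proposition 3

Both transformations preserve entries and departures, so we treat one channel. The case $L=0$ is immediate. Let $\kappa$ be the number of losses since the last departure.

*From a run to a bucket run.* Let $g$ be the number of queued messages that are lost later in the run, and let $\ell$ be the number of other queued messages. We maintain the invariant $c\le\kappa+g$.

A loss leaves $\kappa+g$ unchanged. After a departure, the counter is at most $\max(0,\kappa+g-L)\le g$, as required.

Suppose that a message enters and is lost later. It and the $g$ such messages ahead of it are all lost before any message behind it departs. At most $\ell$ departures occur in the meantime. Hence, $\kappa+g+1\le L(\ell+1)$. So the drop is allowed, and the invariant is preserved. Removing messages from the queue cannot violate a deadline.

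*From a bucket run to a run.* Put every dropped message into the queue as a *ghost*. Whenever $\kappa<L$ and a ghost is present, immediately lose the oldest ghost. Let $g$ be the number of ghosts left after these losses. We maintain two invariants:

1. $c=\kappa+g$, and $\kappa=L$ if $g>0$;
2. the $a$th oldest ghost has at least $\lceil a/L\rceil$ kept messages ahead of it.

At a drop with $\kappa<L$, the new ghost is lost at once. At a drop with $\kappa=L$, the condition $c<L(\ell+1)$ gives $g+1\le L\ell$, which is the second invariant for the new ghost.

At a departure, the oldest $\min(g,L)$ ghosts are lost. The new value of $\kappa+g$ is the old $g$, which equals $\max(0,c-L)$. Each remaining ghost has one fewer kept message ahead of it, and its rank falls by $L$. Both invariants are thus preserved.

By the second invariant, no ghost blocks a departure. Moreover, every ghost has a kept message ahead of it whose deadline is no later than its own. So no ghost blocks a plant event. ∎

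### C. Proof of Proposition 4

Let $F_n$ be the set of final configurations of the runs of the abstraction whose *kept* observations are exactly $\sigma_1,\dots,\sigma_n$, whether or not these have been delivered. Such runs use only $\pi_0,\dots,\pi_n$. If $\ell$ observations are queued, the last command issued is $\pi_{n-\ell}$. Hence, the last $2W$ commands of $h$ suffice to compute all moves. The estimator stores these commands and $F_n$.

*Update.* Call a move *internal* if it is not the occurrence of a kept observation. The set $F_0$ is the closure of the initial configuration under internal moves. To obtain $F_{n+1}$ from $F_n$, apply one kept occurrence of $\sigma_{n+1}$ and close under internal moves. This is correct because every run in question splits at its last kept observation.

*Output.* In a run with deliveries $\sigma_1,\dots,\sigma_n$, the kept observations are these $n$ events, followed by some number $a\le W$ of undelivered ones with arbitrary names. Search from $F_n$, allowing such additional observations and counting them. Forbid a delivery when $\ell=a$. Output the plant states of the reached configurations with $\ell=a$.

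Both searches visit at most $|C|(W+1)$ nodes, at polynomial cost per node. ∎

For the test in Theorem 4(a), use the second search, but also allow the additional observations to be delivered and answer them with $\Sigma_{uc}$. The history is flagged exactly when an unsafe plant state is reached with $\ell\le a$. The count $a$ can be capped at $2W$, since from then on the last $W$ commands issued are all $\Sigma_{uc}$. The cost is again $|C|\cdot\mathrm{poly}$.
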